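# The Limits of Lagrangian Algorithms for Transfer Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a source of outliers is worth to a learner that accesses its hypothesis class through weighted empirical risk minimization. We determine the optimal target error as a function of the set of risk vectors attained by the class. For unrestricted learners it is given by covers of this set. For learners making subexponentially many calls it is given by *convex* covers, and a sweep over Lagrange multipliers attains it without knowing how source and target are related. Up to lower-order terms, the characterization is sharp in the leading constant of the sample sizes for proper learners, and within a constant factor for arbitrary outputs. As a consequence, no efficient reduction to weighted risk minimization attains the known minimax rate of outlier transfer. For monotone classifiers, where weighted risk minimization is a minimum cut, no polynomial-time learner attains that rate unless NP ⊆ P/poly.

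## 1 Introduction

An outlier detector must often be trained with many normal points, a few target outliers, and a larger set of outliers from a related source. In the Neyman-Pearson formulation, it should miss few target outliers while keeping its false-alarm rate below a level $\alpha$. For a class of complexity $d$, with $n_T$ target and $n_S$ source outliers, Kalan and Kpotufe [2] identified the minimax excess error as
$$\min\Big\{\sqrt{d/n_T},\ \ \Delta+\big(c_\rho\sqrt{d/n_S}\big)^{1/\rho}\Big\},\tag{1}$$
where $\rho$, $c_\rho$ and $\Delta$ measure relatedness.

Kalan, Neugut and Kpotufe [1] sought a procedure with this guarantee that can be run with any model class. They prove a bound of the form (1) for a constrained program. What they implement is a different algorithm, TLNP, which minimizes weighted sums of the three empirical risks over a grid of weights and selects among the results. In their experiments TLNP can beat both source-only and target-only training, which (1) does not explain. It is not known what such an algorithm guarantees for a nonconvex class, or whether a cleverer use of the same training routine could do better.

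In this work, we answer both questions. Call the set of risk vectors attained by the class its *profile*. Transfer exponents [2, 3] and the weak and strong moduli of transfer [4] are all functions of the profile.

- **The optimal error, profile by profile.** We define two geometric quantities $V\le\bar V$. The first is the optimal error with unlimited computation. The second is the optimal error of learners that make subexponentially many weighted training calls. A Lagrangian sweep attains $\bar V$ without knowing the profile (Theorem 1). The lower bounds hold for learners that know it and use per-example weights of either sign, regularizers, boosting or ensembles (Theorem 2).
- **The rate (1) has no efficient model-free implementation.** Even with $\rho=1$, $\Delta=0$ and unlimited source data, such learners cannot improve on the target-only rate (Corollary 1). The obstruction comes from combining transfer with the false-alarm constraint. Without a source, the sweep attains the usual Neyman-Pearson rate. In balanced classification, two training calls attain the analogue of (1) [3, 4].
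- **The obstruction persists without oracles.** It holds for all polynomial-time learners on a natural class with an efficient training routine (Theorem 3).

## 2 Related Work

Hanneke and Kpotufe [3] introduced transfer exponents. In [4] they showed that nonconvex problems have a *strong* regime, in which combining the samples beats using either one, and they raised the question of efficient implementation. Section 5 shows that their strong rate cannot be attained by an efficient reduction to weighted training. Efficient algorithms for the weak rate are known under convexity, for general prediction [6] and for Neyman-Pearson classification [5]. Chen and Feng [7] show that support vector machines with nonnegative weights can be far from minimax when the source labels are reversed. Our lower bounds allow negative weights and arbitrary post-processing.

Our algorithm uses known ingredients: the Lagrangian grid of [1], target validation over a grid of weights [8], and randomization between classifiers [9, 10]. The contribution is its exact guarantee and its optimality. Our two kinds of cover are statistical counterparts of the approximate Pareto sets of [11] and the convex Pareto sets of [12]. Wegel et al. [13] use covering numbers of Pareto fronts to bound the sample complexity of few-shot transfer.

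Our oracle model is in the spirit of Hazan and Koren [14]. The idea that random vertices of a cube span a relative-entropy ball goes back to [15]. NP-hardness against improper learners was obtained in a different setting in [16].

## 3 Setup

### 3.1 Neyman-Pearson Transfer

An *instance* consists of a class $\mathcal H$ of maps $\mathcal X\to\{0,1\}$ and distributions $(\mu_j)_{j\in J}$. The index set $J$ contains $0$ (the normal class), $T$ (the target outliers) and a fixed number of sources. Let $k=|J|$. The setting of [1, 2] is $J=\{0,T,S\}$, and that of [5] has one more source. The learner receives $n_j\ge2$ independent points from each $\mu_j$, and $n=\max_jn_j$.

A *detector* is a function $f:\mathcal X\to[0,1]$, read as a probability of alarm. Its *alarm vector* is $p(f)=(\mathbb E_{\mu_j}f)_{j\in J}$. Its errors are $R_0=p_0$, $R_T=1-p_T$ and $R_S=1-p_S$.

Let $h_T^*$ and $h_S^*$ minimize $R_T$ and $R_S$ over $\{h\in\mathcal H:R_0(h)\le\alpha\}$, where $h_S^*$ is the minimizer with the largest $R_T$. Put $\mathcal E_T(f)=(R_T(f)-R_T(h_T^*))_+$ and $\Delta=\mathcal E_T(h_S^*)$.

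**Definition 1 (Transfer exponent [1, 2]).** An instance has exponent $\rho$, with coefficient $c_\rho$ and slack $\zeta>0$, if every $h\in\mathcal H$ with $R_0(h)\le\alpha+\zeta$ satisfies
$$(R_T(h)-R_T(h_S^*))_+^\rho\le c_\rho\,(R_S(h)-R_S(h_S^*))_+ .$$

### 3.2 Learners

Let $(Z_i)$ be the combined sample. The learner knows which distribution each point came from.

**Definition 2.** A *training query* specifies real weights $(w_i)$ and a function $\Omega:\mathcal H\to\mathbb R$. It returns
$$\arg\min_{h\in\mathcal H}\ \Omega(h)+\sum_iw_ih(Z_i),$$
with ties broken in a fixed order. An *evaluation query* returns the value of one hypothesis at a sample point or at the point being classified. A *$q$-query learner* sees data only through these queries, and makes at most $q$ of them to train and then classify a point. It may be adaptive and randomized, and its computation is otherwise unlimited.

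Every surrogate loss of a binary hypothesis is affine in $h(x)$, so the minimizations in TLNP are training queries. The term $\Omega$ covers regularizers and penalties around an earlier fit.

A *mixture* is a convex combination of hypotheses $h$, complements $1-h$, and the constants $0$ and $1$. A learner is *proper* if it always returns a mixture.

### 3.3 Profiles and Covers

Fix $\tau\in(0,1/4]$ and $\kappa\in(0,1)$. Constants $c,C>0$ depend only on $k,\tau,\kappa$ and may change from line to line.

The *profile* of an instance is $\Pi=\{p(h):h\in\mathcal H\}$. Let $\sigma^2(x)=\max\{x(1-x),\tau(1-\tau)\}$, and define
$$\|z\|_b^2=\sum_{j\in J}\frac{n_jz_j^2}{2\sigma^2(b_j)},\qquad E_t(b)=\{x\in\mathbb R^J:\|x-b\|_b^2\le t\}.$$
Roughly, $E_t(b)$ is the region filled by the empirical alarm vectors of $e^t$ independent hypotheses whose true vector is $b$.

**Definition 3.** A set $B\subseteq\Pi$ is a *$t$-cover* if $\Pi\subseteq\bigcup_{b\in B}E_t(b)$. It is a *convex $t$-cover* if $\Pi\subseteq\operatorname{conv}\bigcup_{b\in B}E_t(b)$.

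Let $Z(B)$ be the convex hull of $(0,0)$, $(1,1)$, and the points $(b_0,b_T)$ and $(1-b_0,1-b_T)$ for $b\in B$. The best Type-II error of a mixture built from $B$ is
$$\beta_\alpha(B)=\inf\{1-y:(x,y)\in Z(B),\ x\le\alpha\}.$$

**Definition 4.** The *statistical* and *Lagrangian* values of $\Pi$ are
$$V(t)=\sup_{B\text{ a }t\text{-cover}}\beta_\alpha(B),\qquad \bar V(t)=\sup_{B\text{ a convex }t\text{-cover}}\beta_\alpha(B).$$

Both are nondecreasing in $t$, and $V\le\bar V$. Multiplying all sample sizes by a factor is the same as dividing $t$ by it.

## 4 Main Theoretical Results

### 4.1 The Lagrangian Sweep

Fix $\delta\in(0,1)$. Let $M=\lceil k\sqrt n\rceil$ and $\eta_j=C\sqrt{\log(n/\delta)/n_j}$. For $j\in\{0,T\}$, hold out $\lceil\kappa n_j/20\rceil$ points. Write $\tilde p$ for empirical alarm rates on the held-out points, and $\hat p$ for those on the remaining data.

**Step 1) Sweep.** For each $\lambda\in\{-M,\dots,M\}^J$, compute $h_\lambda\in\arg\min_{h\in\mathcal H}\lambda\cdot\hat p(h)$.

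**Step 2) Select.** Among mixtures of the $h_\lambda$, return $\hat f$ maximizing $\tilde p_T(f)$ subject to $\tilde p_0(f)\le\alpha+\eta_0/2$.

This takes $O(n^{k/2})$ training queries and one linear program. It needs neither the profile nor the complexity of $\mathcal H$.

The *exhaustive variant* changes Step 1. It partitions $[0,1]^J$ into cubes of side $1/M$ and keeps one hypothesis for each cube that contains some $\hat p(h)$.

### 4.2 Upper and Lower Bounds

**Theorem 1.** Suppose that either

- (a) $|\mathcal H|\le e^d$, $\min_jn_j\ge Cd$, $\log(n/\delta)\le cd$, and $t=(1+\kappa)d$; or
- (b) $\mathcal H$ has VC dimension at most $d$, and $t=C(d+\log(n/\delta))$.

Then, for arbitrary distributions, with probability at least $1-\delta$ the sweep satisfies
$$R_0(\hat f)\le\alpha+\eta_0,\qquad R_T(\hat f)\le\bar V(t)+\eta_T .$$
The exhaustive variant satisfies the same bounds with $V$ in place of $\bar V$.

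**Theorem 2.** Let $\Pi\subset[\tau,1-\tau]^J$ be any nonempty finite set, and let $\alpha\in[\tau,1-\tau]$. Suppose that $d\ge C$, $\min_jn_j\ge Cd$, $q\ge1$ and $q|\Pi|\le e^{cd}$. There is a class with $|\mathcal H|\le e^d$ such that, for every learner, some instance with profile exactly $\Pi$ has the following property. With probability at least $1-1/d$,
$$R_T(\hat f)+\frac{(R_0(\hat f)-\alpha)_+}{\alpha}$$
is at least the corresponding entry below.

| Learner | Proper output | Arbitrary output |
|---|---|---|
| Unrestricted | $V((1-\kappa)d)-e^{-cd}$ | $V(cd)-e^{-cd}$ |
| $q$-query | $\bar V((1-\kappa)d)-e^{-cd}$ | $\bar V(cd)-C\dfrac{\log(q\lvert\Pi\rvert d)\log d}{d}$ |

Since $\kappa$ is arbitrary, the sweep needs only an arbitrarily small fraction of extra data to match any proper $q$-query learner tailored to the profile. The comparison is in the worst case over instances with that profile and class size, and holds up to the additive terms.

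**Remark 1.** The term $\eta_T$ is of lower order than $\sqrt{d/n_T}$ when $d\gg\log(n/\delta)$. It cannot be replaced by $o(n_T^{-1/2})$: consider a single hypothesis with $p_0=\alpha=1/2$ and $p_T=1/2\pm cn_T^{-1/2}$, with unknown sign. For $q|\Pi|$ polynomial in $d$, the last error term in the table is of lower order when $n_T\ll d^3/\log^4d$. We do not determine the sharp constant for arbitrary outputs.

**Remark 2.** Put $\epsilon_j=\sqrt{t/(2n_j)}$. Every $t$-cover contains points within $\epsilon_j$, in each coordinate $j$, of $p(h_T^*)$ and of $p(h_S^*)$. Scaling a detector down restores level $\alpha$ at a cost of at most $\epsilon_0/\alpha$. So if $\epsilon_0\le\zeta$,
$$V(t)\le R_T(h_T^*)+\min\{\epsilon_T,\ \Delta+(c_\rho\epsilon_S)^{1/\rho}\}+\epsilon_0/\alpha,$$
which recovers (1). The same argument bounds $\bar V(t)$, but with $h_T^*,\rho,c_\rho,\Delta$ computed for the class $\operatorname{conv}\mathcal H$.

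### 4.3 The Minimax Rate Is Not Efficiently Attainable

**Corollary 1.** Fix $\alpha\in(0,1/2]$, and let the constants depend on $\alpha$. For $d\ge C$ there is a class with $|\mathcal H|\le e^d$ with the following property. Let $n_0,n_S$ be arbitrary and $n_T\le e^{cd}$. For every $e^{cd}$-query learner, proper or not, there is an instance with $\rho=1$, $c_\rho=5$, $\zeta=\alpha/4$ and $\Delta=0$ on which, with probability at least $1-1/d$,
$$\mathcal E_T(\hat f)+(R_0(\hat f)-\alpha)_+\ge c\min\{1,\sqrt{d/n_T}\}.$$

These instances fall within the framework of [1]: use the scores $2h-1$ and the ramp loss. On them, the constrained program of [1] has excess error $O(\sqrt{d/n_S})$ once $n_0\ge Cd$.

The corollary leaves open whether an algorithm that looks inside the class could do better. Let $\mathcal X_d$ consist of the singletons and pairs in $[d]$. Let $\mathcal M_d$ be the class of monotone classifiers on it, namely those with $h(\{u,v\})\le\min\{h(\{u\}),h(\{v\})\}$. Weighted risk minimization over $\mathcal M_d$, with weights of either sign, is a minimum cut problem [17].

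**Theorem 3.** Assume NP $\not\subseteq$ P/poly. Let $\alpha=1/2$ and $\varepsilon\in(0,1)$, and let $n_0,n_S,n_T$ be polynomially bounded functions of $d$. Consider any randomized polynomial-time learner that outputs a detector on $\mathcal X_d$. For infinitely many $d$, there is an instance for $\mathcal M_d$ with $\rho=1$, $c_\rho=d^2$, $\zeta=1/(2d)$ and $\Delta=0$ on which, with probability at least $1/2$,
$$\mathcal E_T(\hat f)+(R_0(\hat f)-\alpha)_+\ge d^{-\varepsilon}\min\{1,\sqrt{d/n_T}\}.$$

On these instances, flagging the $d/2$ most frequent target points has expected excess error at most $\sqrt{d/n_T}$. The constrained program achieves $O(d^3/\sqrt{n_S})$ once $n_0\ge Cd^4$. So polynomially many source samples can reduce the error by any polynomial factor, while an efficient learner cannot gain a factor $d^\varepsilon$.

## 5 Examples

We write alarm vectors as $(p_0,p_T,p_S)$, and take $\alpha=1/2$ and $n_S\gg n_T\gg d\gg\log n$. Let $\gamma=c\sqrt{d/n_T}$ with $c$ small. The first two examples use the profile
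$$b^1=(\tfrac12,\,0.6,\,0.5),\qquad b^2=(\tfrac12,\,0.5,\,0.6),\qquad r=(\tfrac12,\,0.6+\gamma,\,0.5+u).$$

**The sweep can beat both single-sample methods.** Let $u=0.1$. The source cannot distinguish $r$ from $b^2$, so $\Delta>0.1$ and (1) is of order $\gamma$. A target-only learner loses order $\gamma$, by Theorem 2 with no source. However, $p_T+p_S$ is larger at $r$ than at $b^1$ and $b^2$ by at least $0.1$. Hence every convex cover contains $r$, and the sweep has excess error at most $\eta_T$, independently of $d$. This is a mechanism for the kind of gain observed in [1].

**The strong rate is not efficiently attainable.** Let $u=\gamma$. Every cover contains $r$, since $\sqrt{d/n_S}\ll\gamma$. But
$$r=(1-10\gamma)b^1+10\gamma\, b^2+(0,2\gamma,0),$$
so $\{b^1,b^2\}$ is a convex cover and $\bar V-V\ge\gamma$.

Now consider the balanced risks $(R_0+R_T)/2$ and $(R_0+R_S)/2$. The strong modulus of [4] is zero at target accuracy below $0.05$ and source accuracy below $\gamma/2$. Inequality (7) below applies with slope $\omega=1$. It shows that $q$-query learners have balanced excess risk at least $\gamma/2$, up to the error terms of Theorem 2.

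**Strictly concave ROC curves do not close the gap.** Fix $\nu>2$ and consider the points
$$\big(\tfrac12+u,\ \ 0.7+u-u^2-w/2,\ \ 0.7+u-|u|^\nu-w\big),\qquad |u|\le0.1,\quad 0\le w\le0.1 .$$
Here $\rho=1$, $c_\rho=1.1$ and $\Delta=0$, and neither task has a duality gap. Let $v^2=c\min\{\sqrt{d/n_T},(d/n_S)^{1/\nu}\}$. The points with $|u|\ge v$ form a convex cover, and on them $1-p_T+p_0\ge0.8+v^2$. Hence $\bar V\ge R_T(h_T^*)+v^2$, also on any finite grid containing $u=0,\pm v$ and $w=0$. The source term is therefore at best $(d/n_S)^{1/\nu}$, in place of $(d/n_S)^{1/2}$.

## A Proof of Theorem 1

Write $\mathrm{kl}$ for Bernoulli relative entropy. By Taylor's theorem, for $p\in(0,1)$,
$$\mathrm{kl}(x\|p)=\frac{(x-p)^2}{2z(1-z)}\quad\text{for some $z$ between $x$ and $p$.}\tag{2}$$
Each of the three parts below uses an event of probability at least $1-\delta/3$.

**Part 1) Empirical vectors lie in their ellipsoids.** In case (b), the VC inequality gives $\|\hat p(h)-p(h)\|^2_{p(h)}\le C(d+\log(n/\delta))$ for all $h$.

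In case (a), the training sizes satisfy $n_j'\ge(1-\kappa/10)n_j$. The vector $\hat p(h)$ takes at most $(n+1)^k$ values, and it equals $x$ with probability at most $\exp(-\sum_jn_j'\,\mathrm{kl}(x_j\|p_j(h)))$. A union bound gives, for all $h$,
$$\sum_jn_j'\,\mathrm{kl}(\hat p_j(h)\|p_j(h))\le d+k\log(n+1)+\log(3/\delta)\le(1+\kappa/10)d .$$
By Pinsker's inequality, $|\hat p_j-p_j|\le\sqrt{d/n_j}$. Since $n_j\ge Cd$, the point $z$ in (2) satisfies $z(1-z)\le(1+\kappa/10)\sigma^2(p_j)$. Coordinates with $p_j\in\{0,1\}$ have no error. Hence
$$\|\hat p(h)-p(h)\|_{p(h)}^2\le\frac{(1+\kappa/10)^2}{1-\kappa/10}\,d\le(1+\kappa/2)d .$$

**Part 2) The sweep finds a convex cover.** Let $\|w\|_1\le1$, and let $\lambda$ be $Mw$ rounded coordinatewise. By optimality of $h_\lambda$, every $h$ satisfies
$$w\cdot(\hat p(h_\lambda)-\hat p(h))\le\|w-\lambda/M\|_1\le n^{-1/2}.$$
By separation, every $\hat p(h)$ is within $\ell_\infty$ distance $n^{-1/2}$ of $\operatorname{conv}\{\hat p(h_\lambda)\}$.

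Fix in advance one hypothesis for each cube of side $1/M$ that meets $\Pi$. By Hoeffding's inequality, all of these satisfy $|\hat p_j-p_j|\le C\sqrt{\log(n/\delta)/n_j}$. Therefore each $r\in\Pi$ is a convex combination
$$r=\sum_\lambda\pi_\lambda\big(\hat p(h_\lambda)+z\big),\qquad\text{with }\|z\|_b^2\le C\log(n/\delta)\text{ for all }b .$$
By Part 1 and the triangle inequality, $\hat p(h_\lambda)+z\in E_t(p(h_\lambda))$. So $B=\{p(h_\lambda)\}$ is a convex $t$-cover.

In the exhaustive variant, every $\hat p(h)$ is within $1/M$ of a single listed vector. The same argument then yields a $t$-cover.

**Part 3) Selection.** The list has at most $(2M+1)^k$ members and is independent of the held-out data. By Hoeffding's inequality, $|\tilde p_j-p_j|\le\eta_j/2$ on the list for $j\in\{0,T\}$, and hence on all its mixtures. The mixture attaining $\beta_\alpha(B)$ is thus feasible in Step 2. It follows that $R_T(\hat f)\le\beta_\alpha(B)+\eta_T$ and $R_0(\hat f)\le\alpha+\eta_0$. ∎

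## B Proof of Theorem 2

We hide one hypothesis for each point of $\Pi$ among exponentially many decoys whose alarm vectors lie in a cover.

### B.1 Two lemmas

Let $P_v$ be the product Bernoulli law on $\{0,1\}^I$ with mean $v$. The first lemma is the reason that per-example weights do not help. Its bound does not depend on $|I|$.

**Lemma 1.** Let $0<\vartheta\le1/4$ and $s\ge1$. Let $v=\sum_b\pi_bv^b$ be a convex combination of vectors in $[\vartheta,1-\vartheta]^I$. Let $W$ be $\{x:w\cdot x\le z\}$ or $\{x:w\cdot x<z\}$. If $P_v(W)\ge e^{-s}$, then for some $b$,
$$P_{v^b}(W)\ge\exp\big(-8s\log(1/\vartheta)/\vartheta\big).$$

*Proof.* Let $y=\mathbb E_v[X\mid X\in W]$ and $\delta_i=y_i-v_i$. By convexity, $y\in W$. Since $P_v$ is a product law,
$$\sum_i\mathrm{kl}(y_i\|v_i)\le\mathrm{KL}\big(P_v(\cdot\mid W)\,\|\,P_v\big)\le s .$$
In particular $\sum_i\delta_i^2\le s/2$. Call $i$ *small* if $|\delta_i|\le\vartheta/2$, and *large* otherwise.

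For large $i$, let $e_i\in\{0,1\}$ minimize $w_ie_i$, and put $G_i=w_i(v_i-e_i)\ge0$. Write $y_i=(1-\varphi_i)v_i+\varphi_i\mathbf 1\{\delta_i>0\}$ with $\varphi_i\in[0,1]$. Then $-w_i\delta_i\le\varphi_iG_i$. By (2),
$$\mathrm{kl}(y_i\|v_i)\ge\varphi_i|\delta_i|/2\ge\varphi_i\vartheta/4,$$
so $\sum_{\rm large}\varphi_i\le4s/\vartheta$. Let $F$ consist of the $\lceil4s/\vartheta\rceil$ large indices with greatest $G_i$, or of all large indices if there are fewer. Then $\sum_FG_i\ge\sum_{\rm large}\varphi_iG_i$.

Define $y_i^b=e_i$ on $F$, $y_i^b=v_i^b+\delta_i$ for small $i$, and $y_i^b=v_i^b$ elsewhere. Then
$$\sum_b\pi_b\,w\cdot y^b=w\cdot v+\sum_{\rm small}w_i\delta_i-\sum_FG_i\le w\cdot y .$$
Hence $y^b\in W$ for some $b$. Let $Q=P_{y^b}$, and let $U=w\cdot(X-y^b)$ with $X\sim Q$.

Each coordinate of $X$ is constant or has variance at least $\vartheta/4$. Thus
$$\mathbb EU^4\le(3+4/\vartheta)(\mathbb EU^2)^2\le(6/\vartheta)(\mathbb EU^2)^2 .$$
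Hölder's inequality gives $(\mathbb E|U|)^2\ge\vartheta\,\mathbb EU^2/6$. Since $U$ is centered, $\mathbb E|U|/2\le\sqrt{\mathbb EU^2\,Q(U\le0)}$. So $Q(W)\ge\vartheta/24$, and this also holds when $U\equiv0$.

Finally, by Cauchy-Schwarz,
$$\Big(\frac\vartheta{24}\Big)^2\le P_{v^b}(W)\ \mathbb E_{v^b}\Big(\frac{dQ}{dP_{v^b}}\Big)^2\le P_{v^b}(W)\ \vartheta^{-|F|}\exp\Big(\frac2\vartheta\sum_i\delta_i^2\Big).$$
Substituting $|F|\le5s/\vartheta$ and $\sum_i\delta_i^2\le s/2$ proves the claim. ∎

**Lemma 2.** Suppose that $v,v'\in(0,1)^I$ differ only on coordinates where both lie in $[\tau/2,1-\tau/2]$, and that $\mathrm{KL}(P_{v'}\|P_v)\le(1-\kappa/2)d$. Put $c_1=\tau^2\kappa^2/64$. Then every function $F$ with values in $[0,1]$ satisfies
$$\mathbb E_{v'}F\le e^{(1-\kappa/4)d}\,\mathbb E_vF+e^{-c_1d}.$$

*Proof.* The log-likelihood ratio is a sum of independent terms with ranges at most $4|v_i'-v_i|/\tau$. By Pinsker's inequality, the squared ranges sum to at most $8d/\tau^2$. By Hoeffding's inequality, under $P_{v'}$ the sum exceeds its mean by $\kappa d/4$ with probability at most $e^{-c_1d}$. ∎

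### B.2 The instances

Let $t=(1-\kappa)d$ for proper learners and $t=cd$ otherwise. Let $B$ be a cover attaining $V(t)$, or a convex cover attaining $\bar V(t)$, according to the row of the table.

The function $\alpha\mapsto\beta_\alpha(B)$ is convex and nonincreasing. Let $-\omega$ be any subgradient at $\alpha$, and put $m_0=\beta_\alpha(B)+\omega\alpha$. Then
$$1-y+\omega x\ge m_0\qquad\text{on }Z(B).\tag{3}$$
The points $(0,0)$ and $(1,1)$ give $m_0\le\min\{1,\omega\}$, and so $\omega\le1/\alpha$. Every generator of $Z(B)$ satisfies $1-y\ge\tau(1-x)$, so $m_0\ge\tau^2$. Put $a_0=m_0/\omega\in[\tau,1]$.

Let $N=\lfloor e^d/|\Pi|\rfloor$, $\mathcal L=\Pi\times[N]$ and $\mathcal X=\{0,1\}^{\mathcal L}$. The class consists of the coordinate maps $h_l(x)=x_l$. We call $\{r\}\times[N]$ *group $r$*.

We will specify laws $\nu_j$ on a set of *cells*. A *template* is a function $g(j,u)\in[0,1]$ of $j\in J$ and a cell $u$. Assigning a template to each $l$ defines an instance. To draw from $\mu_j$, first draw $u\sim\nu_j$, and then draw the bits independently, each with mean $g(j,u)$ given by its own template.

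We use two models. Each provides a template $g_b$ with alarm vector $b$, for every $b\in B$. A *decoy instance* is one that uses only these templates. We mark its errors with a superscript $\circ$.

**One-cell model (proper learners).** There is a single cell $*$, and $g_b(j,*)=b_j$. Put $m=m_0$ and $\vartheta=\tau/2$. By (3), on any decoy instance every mixture satisfies
$$R_T^\circ(f)+\omega R_0^\circ(f)\ge m.\tag{4}$$

**Three-cell model (arbitrary outputs).** Let $\theta\in(0,1/2]$. Put $m=(1-\theta)m_0$, $a=(1-\theta)a_0$ and $\vartheta=\theta\tau^3$. On the cells $(-,*,+)$, set
$$\nu_0=(1-a,\,a,\,0),\qquad\nu_T=(0,\,m,\,1-m).$$
For a source $j$, set $\nu_j=(0,1,0)$ and $g_b(j,\cdot)=b_j$.

For each $b\in B$ there is a number $\psi$ with
$$\max\Big\{\tau,\ 1-\frac{1-b_0}{a_0},\ 1-\frac{1-b_T}{m_0}\Big\}\le\psi\le\min\Big\{1-\tau,\ \frac{b_0}{a_0},\ \frac{b_T}{m_0}\Big\}.$$
Indeed, the two comparisons involving both $b_0$ and $b_T$ are (3) at $(b_0,b_T)$ and at $(1-b_0,1-b_T)$. The others follow from $a_0,m_0\le1$ and $b\in[\tau,1-\tau]^J$. For both $j=0$ and $j=T$, put
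$$g_b(j,-)=\frac{b_0-a\psi}{1-a},\qquad g_b(j,*)=\psi,\qquad g_b(j,+)=\frac{b_T-m\psi}{1-m}.$$
This template has alarm vector $b$. Its values lie in $[\vartheta,1-\vartheta]$, because
$$b_T-m\psi\ge\theta m_0\psi,\qquad(1-b_T)-m(1-\psi)\ge\theta m_0(1-\psi),$$
and likewise with $b_0,a,a_0$.

On a decoy instance, the law of $X$ given its cell is the same under $\mu_0$ and $\mu_T$. Let $f$ be *any* detector, and let $F$ be its mean on the cell $*$. Then
$$R_T^\circ(f)+\omega R_0^\circ(f)\ge m(1-F)+\omega aF=m .$$
So in this model (4) holds for all detectors.

**Planted templates.** Write each $r\in\Pi$ as a convex combination $r=\sum_{b\in B}\pi_{r,b}x^{r,b}$ with $x^{r,b}\in E_t(b)$. If $B$ is a cover, use a single term $b=b(r)$. Define
$$g_{r,b}(j,u)=g_b(j,u)+\mathbf 1\{u=*\}\frac{x_j^{r,b}-b_j}{\nu_j(*)},\qquad g_r^\star=\sum_b\pi_{r,b}\,g_{r,b}.$$
The template $g_r^\star$ has alarm vector $r$. Since $\nu_j(*)\ge\tau^2/2$ and $n_j\ge Cd$, the shifts are at most $\tau/2$ in absolute value. So all templates take values in $[\vartheta,1-\vartheta]$.

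Given the cells of the sample points, the *column* $(h_l(Z_i))_i$ of a hypothesis with template $g$ has a product law $P_g$. For every choice of cells,
$$\mathrm{KL}(P_{g_{r,b}}\|P_{g_b})\le(1-\kappa/2)d.\tag{5}$$
In the one-cell model this follows from (2), $t=(1-\kappa)d$ and $n_j\ge Cd$. In the three-cell model the divergence is at most $Ct$, which is at most $d/2$ for small $c$. So Lemma 2 applies to these pairs.

To *plant* a decoy instance, choose an independent uniform position $L_r$ in each group $r$ and give it the template $g_r^\star$. The resulting instance has profile exactly $\Pi$.

### B.3 The planted hypotheses stay hidden

**Proposition 1.** Let $\hat f$ be the learner's output on the planted instance. In each case below, there are a random decoy instance and a possible output $f^\circ$ of the learner such that
$$\mathbb E|p_j(\hat f)-p_j^\circ(f^\circ)|\le\xi\qquad(j\in\{0,T\}).\tag{6}$$

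- (i) If $B$ is a cover, then $\xi=e^{-cd}$ for every learner.
- (ii) If $B$ is a convex cover and $s:=c_1d\vartheta/(16\log(1/\vartheta))\ge1$, then $\xi=q|\Pi|e^{-s}+e^{-cd}$ for every $q$-query learner.

*Proof of (i).* Give all of group $r$ the template $g_{b(r)}$, and take $f^\circ=\hat f$. Order the groups. Let $\mu$ be the joint law of a cell and a point from distribution $j$, with only the groups before $r$ planted. Planting position $l$ of group $r$ multiplies this law by $1+\phi_l$, where
$$\phi_l=\frac{(g'-g)(X_l-g)}{g(1-g)},\qquad g=g_{b(r)}(j,u),\quad g'=g_r^\star(j,u).$$
The $\phi_l$ are orthogonal in $L^2(\mu)$ and have norm at most one. Put $A_l=\mathbb E_\mu[\hat f\phi_l]$. By Bessel's inequality, $\sum_lA_l^2\le1$, whatever $\hat f$ is.

Condition on the planted positions of the other groups. Let $\mathbb E'$ refer to a sample in which group $r$ is unplanted. Apply Lemma 2 to column $l$, conditionally on the cells, the other columns and the learner's coins. This gives
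$$\mathbb EA_{L_r}^2\le\frac{e^{(1-\kappa/4)d}}N\sum_l\mathbb E'A_l^2+e^{-c_1d}\le2|\Pi|e^{-\kappa d/4}+e^{-c_1d}.$$
Now $p_j(\hat f)-p_j^\circ(\hat f)=\sum_rA_{L_r}$ and $|\Pi|\le e^{cd}$. So (6) holds for small enough $c$.

*Proof of (ii).* Give each position an independent uniform template from $\{g_b:b\in B\}$. Draw a sample and a test point from this decoy instance, with the test point from distribution $j$. Couple them to the planted instance by keeping all cells and redrawing only the planted coordinates. Let $f^\circ$ be the output on the decoy sample, using the same coins. It suffices to bound the probability that the two runs classify their test points differently.

Fix the cells and the coins. The decoy columns are independent with law $\bar P=|B|^{-1}\sum_bP_{g_b}$. The learner is a decision tree with at most $|\mathcal L|^q\le e^{qd}$ query nodes.

Consider a fixed training query $(w,\Omega)$. Order pairs (objective value, position) lexicographically, so that the query returns the least pair. For a pair $z$, define
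$$W_l(z)=\{x:(\Omega(h_l)+w\cdot x,\ l)\prec z\},\qquad\Phi(z)=\sum_l\bar P(W_l(z)).$$
Each $W_l(z)$ is a set of the form in Lemma 1. Let $z^\circ$ be the least pair among the decoy columns, and put $A=(q+1)d$.

We claim that $\Pr(\Phi(z^\circ)>A)\le e^{-A}$. Let $z_A$ be the least of the finitely many possible pairs with $\Phi(z_A)>A$; if there is none, the claim is trivial. The event $\Phi(z^\circ)>A$ requires every decoy column $l$ to avoid $W_l(z_A)$. This has probability $\prod_l(1-\bar P(W_l(z_A)))\le e^{-A}$. By a union bound, with probability at least $1-e^{-d}$ we have $\Phi(z^\circ)\le A$ at every training node of the tree. Fix decoy data with this property.

The decoy run is now determined, and it is independent of the planted positions and columns. The two runs agree unless one of the following happens along it.

1. A queried or returned position is planted. This has probability at most $q/N$.
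2. At some training query, the planted column of some $r$ lies in $W_{L_r}(z^\circ)$.

For the second event, suppose that $P_{g_r^\star}(W_l)\ge e^{-s}$, where $W_l=W_l(z^\circ)$. Lemma 1 gives a $b$ with
$$P_{g_{r,b}}(W_l)\ge e^{-c_1d/2}\ge2e^{-c_1d}.$$
Lemma 2 and $c_1\le\kappa/8$ then give $\bar P(W_l)\ge e^{-(1-\kappa/8)d}/|\Pi|$. Since $\Phi(z^\circ)\le A$, at most $A|\Pi|e^{(1-\kappa/8)d}$ positions $l$ have this property.

The runs therefore differ with probability at most
$$e^{-d}+\frac qN+q|\Pi|\Big(e^{-s}+\frac{A|\Pi|e^{(1-\kappa/8)d}}N\Big)\le q|\Pi|e^{-s}+e^{-cd},$$
where we used $N\ge e^d/(2|\Pi|)$ and $q|\Pi|\le e^{cd}$. ∎

### B.4 Conclusion

By (4) and (6),
$$\mathbb E\big(m-R_T(\hat f)-\omega R_0(\hat f)\big)_+\le(1+\omega)\xi .$$
Some fixed planted instance satisfies the same bound. On it, by Markov's inequality, with probability at least $1-1/d$,
$$R_T(\hat f)+\omega R_0(\hat f)\ge m-d(1+\omega)\xi.\tag{7}$$
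Subtract $\omega\alpha$ and use $\omega\le1/\alpha\le1/\tau$. The quantity in Theorem 2 is then at least
$$\beta_\alpha(B)-(m_0-m)-d(1+1/\tau)\xi .$$
It remains to check the error terms.

- For proper learners, $m=m_0$ and $\xi$ is exponentially small in both rows.
- For unrestricted learners with arbitrary output, take $\theta=e^{-d}$.
- For the last entry, take $\theta=C_1\log(q|\Pi|d)\log d/d$. If $\theta>1/2$, the claim is trivial once $C\ge2C_1$. Otherwise $\log(1/\vartheta)\le C\log d$, so $s\ge3\log(q|\Pi|d)$ for large $C_1$. Then $\xi\le d^{-3}+e^{-cd}$, and the total error is at most $2\theta$. ∎

## C Proof of Corollary 1

A learner can ignore extra samples, so we may replace each $n_j$ by $\max\{n_j,\lceil Cd\rceil\}$. Take $\tau=\min\{\alpha/2,0.1\}$, $\kappa=1/2$ and $\gamma=c\sqrt{d/n_T}\le1/4$. Let $\Pi$ consist of
$$b^1=(\tfrac\alpha2,\tfrac\alpha2,0.7),\quad b^2=(\tfrac{3\alpha}2,\tfrac{3\alpha}2,0.9),\quad b^3=(\alpha,\alpha,0.7),\quad r=(\alpha,\alpha+\gamma,0.8).$$
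At every level in $[\alpha,5\alpha/4]$, the feasible points are $b^1,b^3,r$, and $r$ is optimal for both tasks. The other two have source excess $0.1$ and target excess at most $1/2$. This gives the stated parameters.

Since $r=(b^1+b^2)/2+(0,\gamma,0)$, the set $B=\{b^1,b^2,b^3\}$ is a convex $(d/2)$-cover for small $c$. Use the one-cell model. Every $b\in B$ has $b_0=b_T$, so $\mu_0=\mu_T$ on decoy instances. Thus (4) holds for all detectors, with $\omega=m=1$.

Inequality (7) gives $R_T(\hat f)+R_0(\hat f)\ge1-e^{-c'd}$ for a constant $c'>0$. Since $R_T(h_T^*)+\alpha=1-\gamma$, the loss is at least $\gamma-e^{-c'd}$. This is at least $\gamma/2$ when $n_T\le e^{cd}$ with $c$ small. ∎

## D Proof of Theorem 3

**Part 1) Instances.** Call a graph *good* if it has an even number $d\ge4$ of vertices and exactly one clique of size $d/2$. A good graph has no larger clique.

Let $G$ be a good graph on $[d]$ with clique $A$, and let $\gamma\in(0,1]$. Let $\mu_0$ be uniform on the singletons and $\mu_S$ uniform on the edges of $G$. Let $\mu_T$ give mass $(1+\gamma)/d$ to each singleton in $A$, and $(1-\gamma)/d$ to each other singleton.

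A hypothesis with $R_0\le1/2+1/(2d)$ flags at most $d/2$ vertices. By monotonicity, it flags only pairs of those vertices. If it flags exactly the vertices of $A$, it is optimal for the target. Otherwise it flags fewer edges than the source optimum, so its source excess is at least $1/d^2$. This gives the stated parameters.

Moreover, every detector satisfies
$$\mathcal E_T(f)+(R_0(f)-\tfrac12)_+\ \ge\ R_T(f)+R_0(f)-R_T(h_T^*)-\tfrac12\ =\ \frac\gamma d\sum_{v=1}^d\big|f(\{v\})-\mathbf 1_A(v)\big|.\tag{8}$$

**Part 2) A successful learner finds cliques on average.** Suppose that, for all large $d$ and on all these instances, a learner has loss below the claimed bound with probability greater than $1/2$.

Fix an integer $K\ge2/\varepsilon$. For large even $N$, put
$$M=N^{K-1},\qquad d=MN,\qquad\gamma=\tfrac18\min\{1,\sqrt{M/n_T}\}.$$
Let $\mathcal D$ be any distribution on good graphs with $N$ vertices. Draw $G_1,\dots,G_M$ independently from $\mathcal D$, and add all edges between different blocks. The result is good, and its clique is the union of the cliques of the blocks.

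We have $\gamma\ge\min\{1,\sqrt{d/n_T}\}/(8\sqrt N)$. So when the learner succeeds, the sum in (8) is at most $8\sqrt N\,d^{1-\varepsilon}\le8M/\sqrt N$. Rounding $\hat f$ then recovers the clique exactly in all but $16M/\sqrt N\le M/8$ blocks. A uniformly random block $i$ is thus recovered with probability at least $7/16$.

Now change $\mu_T$ so that each vertex of block $i$ has mass $1/d$. The $\chi^2$ divergence of the original law from the new one is $\gamma^2/M$. Hence the law of the target sample changes by at most $\sqrt{n_T\gamma^2/(2M)}\le1/8$ in total variation. Block $i$ is still recovered with probability at least $5/16$.

The modified experiment does not use the clique of $G_i$. Treat $G_i$ as the input, and generate the source sample from random bits with negligible error. By averaging, we can fix $i$, the other blocks, the normal and target samples, and all random bits. This gives a circuit that finds the clique of $G_i\sim\mathcal D$ with probability at least $1/4$. Its size is bounded by a polynomial in $N$ that does not depend on $\mathcal D$.

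**Part 3) From average to worst case.** We use a covering argument in the style of [19]. Repeatedly let $\mathcal D$ be uniform on the good graphs not yet solved. There are at most $2^{N^2}$ graphs, so $O(N^2)$ circuits solve them all. Since cliques can be verified, a single polynomial-size circuit finds the clique of every good graph.

Given a Boolean circuit with $g$ gates of fan-in at most two, form its consistency graph [20]. Its vertices are the valid assignments to the wires of each gate, with the output gate required to equal one. Its edges join compatible assignments to different gates. It has at most $4g$ vertices and no clique larger than $g$, and its $g$-cliques correspond bijectively to satisfying inputs.

For an even $N\ge6g$, add $N/2-g$ universal vertices, and then add isolated vertices until there are $N$ in total. A circuit with a unique satisfying input yields a good graph. So polynomial-size circuits can find unique satisfying inputs.

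The Valiant-Vazirani reduction [18] maps unsatisfiable formulas to unsatisfiable ones. It maps satisfiable formulas to uniquely satisfiable ones with inverse-polynomial probability. Repeating it and fixing its randomness places SAT in P/poly, a contradiction. ∎
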